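# The Worst-Case Value of Imputation in LLM Judge Selection: $K/2$ for $K$ Classes and $\Theta(\log^2 M)$ for $M$ Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

When human labels have more than two classes, the value of labeling an item depends on the label that has not yet been seen. The Weighted Pairwise Discrepancies framework for selecting an LLM judge offers two remedies. Its conservative rule assumes the largest possible discrepancy between judges, and its imputed rule averages over a fitted label model. We determine how far the conservative rule can be improved. We fix the predictions of $M$ judges, score them by exact agreement on $K$ classes, and ask for a judge within $\Delta$ of the best, in the worst case over the labels of a large pool. For small $\Delta$ and error probability at most $1/(8M)$, a conservative design with no pilot is within a factor $O(\min\{K,\log^2M\})$ of every sequential procedure, on every panel. A two-stage imputed design is within an absolute constant. The dependence on each parameter is sharp. The largest ratio between the worst-case variances of the two rules tends to exactly $K/2$ as $M$ grows, and has order $\log^2M$ when $K\ge M$. For general $K$ and $M$, we determine it up to a factor $O((\log\log M)^2)$. Other scores behave differently: adaptivity saves only a constant factor under absolute error, but can save a factor of order $M$ under squared error.

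## 1 Introduction

### 1.1 Motivation and contributions

One human label scores every candidate LLM judge on the same item. Anonymous (2027) uses this fact to build Weighted Pairwise Discrepancies (WPD), which chooses labeling probabilities to control the variances of the comparisons between the leading judge and its challengers. With binary labels, those variances can be computed from the predictions. With more classes they cannot, because two judges who disagree may both be wrong.

That paper proposes a conservative rule and an imputed rule for this case. It reports that the conservative rule often does better in experiments, but gives no bound relating the two and no lower bound for other procedures. A large gap seems plausible. If many judges give different answers, few of them can be right, yet the conservative rule counts every disagreement as informative. We show that the worst-case gap can be unbounded, but grows only as the squared logarithm of the number of judges. We make three contributions.

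On the operational side, we show that for small tolerance and error probability, the two WPD criteria give the minimax label complexities of every categorical panel, up to absolute constants. The conservative criterion governs one-stage procedures. The imputed criterion governs sequential procedures, and two stages attain it (Theorem 6.1).

On the lower-bound side, we prove that the worst-case imputed criterion is never smaller than the conservative one by more than a factor $\min\{K/2,\,60\log_2^2(4M)\}$ (Theorem 6.2). This limits what any label model, acquisition rule or estimator can guarantee.

On the constructive side, we give panels on which the conservative rule loses a factor arbitrarily close to $K/2$, and others on which it loses a factor of order $\log^2M$ (Theorem 6.3). The loss is in actual variance, and it persists when the rule is told which judges lead.

### 1.2 Related literature

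**Active model comparison.** Sawade et al. (2012) optimize a sampling distribution for comparing models, and Hara et al. (2024) minimize the variance of pairwise performance differences. For deciding between two model versions, Balachandran (2026) and Zhou et al. (2026) prove matching upper and lower bounds. The gap studied here is absent for two judges. It arises from the constraints that a tie among many judges places on the labels.

**Active learning and the power of adaptivity.** Katz-Samuels et al. (2021) use a design criterion of the same form for binary pool-based classification. Hanneke (2025) determines the optimal first-order query complexity of agnostic active learning in the worst case over distributions. Our bounds are for each fixed panel, and the gap we study requires at least three classes. The closest question is that of Maiti et al. (2026), who compare fixed and adaptive designs for approximate best-arm identification in linear bandits. In our setting, the same unknown distribution determines both the leaders and the noise in their comparisons. We know of no earlier determination of the resulting gap.

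**Proof techniques.** The statistical lower bound uses a standard change of measure (Kaufmann et al., 2016). Theorem 6.2 isolates disagreements by sampling at a suitable dyadic rate, as in Valiant & Vazirani (1986) and Demaine et al. (2008). Levels of geometrically decreasing density appear in the radio-broadcast lower bound of Alon et al. (1991). Our examples adapt that idea to control every label distribution, including those that trade accuracy between levels.

## 2 Problem Setup

A *panel* consists of a finite set $\mathcal X$ of item types, positive rational weights $p_x$ summing to one, and predictions $g_{xj}$ for judges $j=1,\dots,M$. Predictions and labels belong to a set $\mathcal Y$ of size $K$. We assume that not all judges are identical, and write
$$\langle f\rangle=\sum_xp_xf_x,\qquad p(U)=\langle\mathbf 1_U\rangle .$$

A *pool* of size $N$ contains $Np_x$ items of type $x$, where these numbers are integers. Its human labels are fixed and arbitrary, and may differ within a type. The accuracy $\mu_j$ is the pool average of a score $\ell(g,y)\in[0,1]$. Unless stated otherwise, $\ell(g,y)=\mathbf 1\{g=y\}$.

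A procedure sees the types and predictions, requests labels, and returns a judge $\widehat b$. It may randomize. It is *$(\Delta,\eta)$-correct* if, for every label vector,
$$\Pr\big(\mu_{\widehat b}<\max_j\mu_j-\Delta\big)\le\eta .$$
When the best judge leads by more than $\Delta$, this guarantees correct selection with probability at least $1-\eta$.

Let $B_{\rm seq}$ be the smallest $B$ such that, for every pool size, some $(\Delta,\eta)$-correct sequential procedure always uses at most $B$ labels. Define $B_{\rm one}$ and $B_{\rm two}$ likewise for procedures that request labels in one batch or in two. Unspecified constants $c_0,C_0$ are positive and absolute, and may change between statements.

## 3 Labeling Objective and Worst-Case Costs

### 3.1 The design objective

A *design* is a function $q\ge0$ on $\mathcal X$ with $\langle q\rangle=1$. It draws a given item of type $x$ with probability $q_x/N$. For a finite family $\mathcal A$ of nonnegative functions on $\mathcal X$, define
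$$\mathcal C(\mathcal A)=\min_q\max_{a\in\mathcal A}\langle a/q\rangle , \tag{1}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. When $\mathcal A$ consists of discrepancy coefficients, this is the large-pool WPD objective with every gap set to a common tolerance. Part (a) below is the corresponding square-root rule.

**Lemma 3.1 (Rules for the cost).**

*(a) $\mathcal C(\mathcal A)=\max_\alpha\big\langle(\sum_a\alpha_aa)^{1/2}\big\rangle^2$, over probability vectors $\alpha$ on $\mathcal A$.*

*(b) If $a_c\le\sum_ha_c^{(h)}$ for all $c$, then $\mathcal C(\{a_c\}_c)^{1/2}\le\sum_h\mathcal C(\{a_c^{(h)}\}_c)^{1/2}$.*

*(c) $\mathcal C(\mathcal A\cup\mathcal A')\le\mathcal C(\mathcal A)+\mathcal C(\mathcal A')$.*

*(d) $\mathcal C(\mathcal A)\le\langle\lambda\rangle\max_a\langle a/\lambda\rangle$ for every nonzero $\lambda\ge0$. In particular, $\mathcal C(\mathcal A)\le p(U)\max_a\langle a\rangle$ if every $a\in\mathcal A$ vanishes outside $U$.*

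### 3.2 Conservative and imputed costs

A *label model* $P$ assigns a distribution $P_x$ on $\mathcal Y$ to each type. Let $\mu_j(P)$ be the resulting expected accuracy. Its maximizers form the set $T(P)$ of *leaders*. The two coefficients of Anonymous (2027) are
$$\bar a_{jk}(x)=\max_y\{\ell(g_{xj},y)-\ell(g_{xk},y)\}^2,\qquad \tilde a^P_{jk}(x)=\mathbb E_{P_x}\{\ell(g_{xj},Y)-\ell(g_{xk},Y)\}^2 .$$
Under exact agreement, both vanish where the judges agree. Elsewhere they equal $1$ and $P_x(g_{xj})+P_x(g_{xk})$, respectively. Their worst-case costs are
$$C_{\rm con}=\max_b\mathcal C\{\bar a_{bc}:c\le M\},\qquad C_{\rm imp}=\sup_P\max_{b\in T(P)}\mathcal C\{\tilde a^P_{bc}:c\in T(P)\}. \tag{2}$$
Only leaders enter the second cost, because fixed positive gaps become negligible obstacles as $\Delta\to0$.

A conservative allocation could perform much better than its own criterion predicts. We therefore also define its actual worst-case variance per draw,
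$$W_{\rm con}=\sup_{P,\ b\in T(P),\ q}\ \max_{c\in T(P)}\langle\tilde a^P_{bc}/q\rangle ,$$
where $q$ ranges over the optimal designs for $\{\bar a_{bc}:c\in T(P)\}$. Both $W_{\rm con}$ and $C_{\rm imp}$ give the allocation oracle knowledge of the leaders. They differ only in the coefficient it uses. Since $\tilde a\le\bar a$,
$$C_{\rm imp}\le W_{\rm con}\le C_{\rm con}\le1. \tag{3}$$

## 4 Adaptive Labeling

The following version of imputed WPD attains $C_{\rm imp}$ up to a constant. It has a pilot size $n_0$, a threshold $\kappa>0$ and a main sample size $n$. All draws are with replacement, and repeated draws count toward the budget.

**Stage 1: Pilot and shortlist.** Draw $n_0$ items uniformly. Let $\widehat P_x$ be the observed label frequencies of type $x$, chosen arbitrarily if the type is unseen. Choose $r\in T(\widehat P)$ and set $S=\{c:\mu_c(\widehat P)\ge\mu_r(\widehat P)-\kappa\}$.

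**Stage 2: Allocation and selection.** Draw $n$ items from a design
$$\widehat q\in\arg\min_{q\ge1/2}\ \max_{c\in S}\langle\tilde a^{\widehat P}_{rc}/q\rangle . \tag{4}$$
Return the judge in $S$ with the largest second-stage total of $\ell/\widehat q$.

**The one-stage conservative design.** Omit the pilot, take any $r$, let $S$ contain all judges, and use $\bar a_{rc}$ in (4).

## 5 Extension to Numerical Scores

The definitions above also apply to graded labels. Two common scores fall on opposite sides of the categorical results in Section 6.

**Proposition 5.1 (Absolute and squared error).** *Let $\eta\le1/(8M)$.*

*(a) Suppose $\{0,1\}\subseteq\mathcal Y\subset[0,1]$ and $\ell(g,y)=1-|g-y|$. Every panel has $C_{\rm imp}=C_{\rm con}$, and $B_{\rm one}\le C_0B_{\rm seq}$ for $\Delta\le C_{\rm con}/32$.*

*(b) Suppose $\mathcal Y=\{0,\frac12,1\}$ and $\ell(g,y)=1-(g-y)^2$. For every odd $M\ge3$, some panel has $C_{\rm con}/C_{\rm imp}\ge c_0M$ and $\liminf_{\Delta\to0}B_{\rm one}/B_{\rm two}\ge c_0M$.*

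## 6 Theoretical Investigation

We now return to exact agreement. The first result identifies the costs in (2) with label complexities. Its lower bounds place no restriction on the estimator.

**Theorem 6.1 (Label complexity of every panel).** *Let $\eta\le1/(8M)$ and $0<\Delta\le C_{\rm imp}/256$, and put $\Lambda=\Delta^{-2}\log(1/\eta)$. Then*
$$c_0\,C_{\rm con}\Lambda\le B_{\rm one}\le C_0\,C_{\rm con}\Lambda,$$
$$c_0\,C_{\rm imp}\Lambda\le B_{\rm seq}\le B_{\rm two}\le n_0+C_0\,C_{\rm imp}\Lambda .$$
*The procedures of Section 4 attain the upper bounds. The pilot size $n_0$ depends on the panel and $\eta$, but not on $\Delta$ or the pool.*

We next show that every panel admits a label model that is nearly as hard as the conservative criterion suggests.

**Theorem 6.2 (Limit on the improvement).** *Every panel satisfies*
$$C_{\rm con}\le\min\{K/2,\ 60\log_2^2(4M)\}\;C_{\rm imp}.$$

For the converse, let $\Gamma(K,M)$ be the supremum of $W_{\rm con}/C_{\rm imp}$ over panels with $K$ classes and at most $M$ judges. By (3), Theorem 6.2 bounds $\Gamma$ from above.

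**Theorem 6.3 (Sharpness).** *Let $K\ge2$ and $M\ge3$.*

*(a) For fixed $K$, $\lim_{M\to\infty}\Gamma(K,M)=K/2$.*

*(b) $\Gamma(K,M)\ge c_0\min\{K,(\log M/\log\log M)^2\}$.*

*(c) If $K\ge M$, then $c_0\log^2M\le\Gamma(K,M)\le C_0\log^2M$.*

The examples have $L$ levels of items, on which disagreements become progressively rarer. Each level has conservative cost of order one. Every challenger of interest uses all levels, so the total is of order $L^2$. However, a tie among many judges forces the levels with frequent disagreement to be mostly uninformative. An imputed design can exploit this under every label model.

Combining the three theorems gives the statement in terms of labels.

**Corollary 6.4 (Value of adaptivity).** *Under the conditions of Theorem 6.1, every panel has*
$$B_{\rm one}\le C_0\min\{K,\log^2M\}\,B_{\rm seq}.$$
*For $\eta\le1/(8M)$, some panel with $K$ classes and at most $M$ judges has $\liminf_{\Delta\to0}B_{\rm one}/B_{\rm two}\ge c_0\Gamma(K,M)$.*

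The experiments of Anonymous (2027) have at most five classes, so imputation can reduce their worst-case criterion by a factor of at most $2.5$. Gains on a particular label vector may be larger. Our lower bounds concern selection within a tolerance on large pools, and the examples use many judges and may require large pilots. We do not close the factor $O((\log\log M)^2)$ between Theorems 6.2 and 6.3(b).

## A Proofs

Multiplying all weights by a constant multiplies all three costs by its square and leaves the leaders unchanged. We therefore leave the weights in our examples unnormalized.

### A.1 Proof of Lemma 3.1

The minimum in (1) exists by lower semicontinuity. It equals the infimum over positive designs, since any design can be mixed with a small multiple of the uniform one.

On positive designs, $\sum_a\alpha_a\langle a/q\rangle$ is continuous, convex in $q$ and linear in $\alpha$. The simplex of $\alpha$ is compact, so the minimax theorem (Sion, 1958) exchanges the two optimizations. Cauchy–Schwarz gives $\inf_q\langle w/q\rangle=\langle\sqrt w\rangle^2$, which proves (a).

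Part (b) follows from (a) and subadditivity of the square root. For (d), take $q=\lambda/\langle\lambda\rangle$, and then $\lambda=\mathbf 1_U$. For (c), apply (d) with $\lambda=\mathcal C(\mathcal A)q+\mathcal C(\mathcal A')q'$, where $q$ and $q'$ are optimal for the two families. ∎

### A.2 Proof of Theorem 6.1

#### A.2.1 Upper bounds

This argument applies to any score in $[0,1]$ with $C_{\rm imp}>0$. Let $P^Y$ be the pool's label frequencies within types, so that $\mu_j=\mu_j(P^Y)$. Let $b$ be a best judge.

**Selection error.** Suppose $b\in S$ and $\langle\tilde a^{P^Y}_{rc}/\widehat q\rangle\le V$ for all $c\in S$. A single weighted score difference between $b$ and $c\in S$ then has second moment at most $4V$. It differs from its mean by at most $3$. By Bernstein's inequality, a judge more than $\Delta$ below $b$ is returned with conditional probability at most
$$(M-1)\exp\{-n\Delta^2/(8V+2\Delta)\}. \tag{5}$$
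Averaging an optimal design with the uniform one at most doubles its cost. The conservative procedure therefore satisfies (5) with $V=2C_{\rm con}$.

**The pilot.** Put $\|P-P'\|=\sum_xp_x\|P_x-P'_x\|_1$. In this norm, $\mu_j(P)$ is 1-Lipschitz, and $\langle\tilde a^P_{rc}/q\rangle$ is 2-Lipschitz for $q\ge1/2$.

Let $\Phi(P,r,S)$ be the value of (4) with $P$ in place of $\widehat P$. It is continuous in $P$, and it is at most $2C_{\rm imp}$ if $r\in S\subseteq T(P)$.

There is a $\kappa\in(0,C_{\rm imp}]$ such that $\Phi(P,r,S)\le3C_{\rm imp}$ whenever $r\in S$ and all members of $S$ are within $\kappa$ of the best under $P$. Otherwise, take counterexamples with $\kappa\to0$ and pass to a subsequence with fixed $(r,S)$ and convergent $P$. The limit would have $S\subseteq T(P)$ and $\Phi\ge3C_{\rm imp}$, a contradiction.

There are finitely many types and labels. Hoeffding's inequality thus gives an $n_0$, independent of the pool, for which $\|\widehat P-P^Y\|\le\kappa/2$ with probability at least $1-\eta/M$. On that event $b\in S$, and (5) holds with $V=4C_{\rm imp}$.

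In both cases, take $n=\lceil(8V+2\Delta)\Delta^{-2}\log(M/\eta)\rceil$. Since $\log(M/\eta)\le2\log(1/\eta)$, this gives the stated upper bounds whenever $\Delta$ is at most the relevant cost.

#### A.2.2 Lower bounds

Let $v^P_{jk}(x)$ be the variance of $\ell(g_{xj},Y)-\ell(g_{xk},Y)$ under $P_x$. Fix a pool size so large that $2M\exp(-N\Delta^2/2)\le\eta$. Consider a $(\Delta,\eta)$-correct procedure with budget $B$.

Draw the labels independently from a model $P$, and let $n_x$ be the expected number of labeled items of type $x$. Since $\sum_xn_x\le B$, there is a design $q\ge1/2$ with $n_x\le2Bp_xq_x$ for all $x$. For a one-stage procedure, $q$ can be chosen independently of $P$.

**Claim.** *For any score in $[0,1]$, if $j,k\in T(P)$ and $V=\langle v^P_{jk}/q\rangle\ge32\Delta$, then*
$$B\ge\frac{V}{64\Delta^2}\log\frac1{8\eta}. \tag{6}$$

*Proof.* Let $\xi_x(y)$ be the score difference between $j$ and $k$, centered under $P_x$. Put $\theta=4\Delta/V$ and
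$$P_x^\pm(y)=P_x(y)\{1\pm\theta\xi_x(y)/q_x\}.$$
These are distributions, because $|\theta\xi_x/q_x|\le4\theta\le1/2$.

We have $\mu_m(P^\pm)=\mu_m(P)\pm t_m$ for numbers $t_m$ with $t_j-t_k=\theta V=4\Delta$. As $j$ and $k$ are leaders, every judge $m$ satisfies
$$\{\mu_j(P^+)-\mu_m(P^+)\}+\{\mu_k(P^-)-\mu_m(P^-)\}\ge4\Delta .$$
Thus every judge trails by at least $2\Delta$ under one of the two models. For some $P'\in\{P^+,P^-\}$, the event $E$ that the returned judge trails by at least $2\Delta$ under $P'$ has $\Pr_P(E)\ge1/2$.

Under $P'$, Hoeffding's inequality puts all pool accuracies strictly within $\Delta/2$ of their means, except with probability $\eta$. Correctness therefore gives $\Pr_{P'}(E)\le2\eta$. The chain rule and data processing for relative entropy yield
$$\sum_xn_x\mathrm{KL}(P_x\|P'_x)\ge\Pr_P(E)\log\frac1{\Pr_{P'}(E)}-\log2\ge\frac12\log\frac1{8\eta}.$$
For $|u|\le1/2$ we have $-\log(1+u)\le-u+u^2$. Hence $\mathrm{KL}(P_x\|P_x')\le\theta^2v^P_{jk}(x)/q_x^2$. The left side above is at most $2B\theta^2V=32B\Delta^2/V$, proving (6). ∎

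**One stage.** For the procedure's design $q$, some pair has $\langle\bar a_{jk}/q\rangle\ge C_{\rm con}$. Let $P_x$ be uniform on $\{g_{xj},g_{xk}\}$. Both judges are leaders, and $v^P_{jk}=\bar a_{jk}$. So (6) applies with $V\ge C_{\rm con}$.

**Sequential procedures.** Choose $P^0$ and $b\in T(P^0)$ whose cost in (2) is at least $C_{\rm imp}/2$. Let $P$ be the average of $P^0$ and the uniform label model. Then $T(P)=T(P^0)$.

If two distinct answers have probabilities $s,t$ under $P_x$, then $|s-t|\le1/2$. Their score difference has variance $s+t-(s-t)^2\ge(s+t)/2$. Thus $v^P_{bc}\ge\tilde a^{P^0}_{bc}/4$. Whatever $q$ is, some leader $c$ gives $V\ge C_{\rm imp}/8$ in (6).

Finally, $\log(1/(8\eta))\ge\frac14\log(1/\eta)$ because $\eta\le1/16$. ∎

### A.3 Proof of Theorem 6.2

Under the uniform label model, all judges lead and $\tilde a^P=(2/K)\bar a$. This proves the bound $K/2$.

For the second bound, take $b$ attaining $C_{\rm con}$ and its optimal weights from Lemma 3.1(a). Average these weights with the uniform distribution on judges, and call the result $\alpha$. The function $w=\sum_c\alpha_c\bar a_{bc}$ satisfies $\langle\sqrt w\rangle^2\ge C_{\rm con}/2$, and its nonzero values lie in $[1/(2M),1]$.

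The sets $E_t=\{x:1/(2t)<w_x\le1/t\}$, for powers of two $1\le t\le2M$, cover the support of $w$. One of them satisfies
$$p(E_t)/\sqrt t\ge\langle\sqrt w\rangle/\log_2(4M).$$

Draw $c_1,\dots,c_t$ independently from $\alpha$. Let $U$ contain the types on which exactly one of these draws disagrees with $b$. For $x\in E_t$,
$$\Pr(x\in U)=tw_x(1-w_x)^{t-1}\ge1/(2e).$$
Fix an outcome with $p(U)\ge p(E_t)/(2e)$.

Let $P_x$ be uniform on the *distinct* answers of $b,c_1,\dots,c_t$. Each of these judges gives a most likely answer on every type, so all are leaders. On $U$ there are exactly two such answers, and $t^{-1}\sum_i\tilde a^P_{bc_i}=1/t$. Lemma 3.1(a) gives
$$C_{\rm imp}\ge\frac{p(U)^2}{t}\ge\frac{C_{\rm con}}{8e^2\log_2^2(4M)},$$
and $8e^2<60$. ∎

### A.4 Proof of Theorem 6.3

#### A.4.1 A reduction and a common building block

The function $\Gamma$ is nondecreasing in $M$ by definition. It is also nondecreasing in $K$. Indeed, adding classes that no judge predicts cannot lower $W_{\rm con}$. Nor can it raise $C_{\rm imp}$, since spreading their probability evenly over the original classes preserves the leaders and does not decrease $\tilde a$.

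**Lemma A.1.** *Suppose judge $0$ always answers $0$, and every judge disagrees with it on weight at most one. Suppose also that, for some $G,H>0$ and every $P$,*
$$\mathcal C\{\bar a_{0c}:\text{all }c\}\ge G^2,\qquad\mathcal C\{\tilde a^P_{0c}:c\in T(P)\}\le H^2 .$$
*Adding one judge and one type gives a panel with $W_{\rm con}/C_{\rm imp}\ge G^2/(H+2)^2$.*

*Proof.* Add a type of weight one on which every old judge answers $0$. Add a judge $*$ that answers $1$ there and $0$ elsewhere.

Any leader other than $*$ is a leader of the old panel. By Lemma 3.1(c,d), the new cost of $\{\tilde a^P_{0c}:c\in T(P)\}$ is at most $H^2+1$. Correctness indicators are binary, so $\tilde a^P_{bc}\le\tilde a^P_{0c}+\tilde a^P_{0b}$. The single function $\tilde a^P_{0b}$ has cost at most one. Lemma 3.1(b) gives $C_{\rm imp}\le(H+2)^2$.

Now let $P$ be uniform on $\mathcal Y$ for old types and on $\{0,1\}$ for the new type. All judges lead. Let $q$ be an optimal conservative design for $b=0$. Its value is at least $G^2$. The comparison with $*$ attains this value, since otherwise moving a little probability from the new type to all old types would improve $q$. As $\tilde a^P_{0*}=\bar a_{0*}$, we obtain $W_{\rm con}\ge G^2$. ∎

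**Levels.** A *level with parameter $d$* has a finite set of *nodes* $u$ and independent random answers $\omega_u$, with $\Pr(\omega_u\ne0)=d^2$. It contains one type for each possible value of $\omega$, with weight $\Pr(\omega)/d$. The level has total weight $1/d$, and the set $D_u=\{\omega_u\ne0\}$ has weight $d$.

Take $n$ of its nodes, and let $Z$ count their nonzero answers. Hölder's inequality gives $\mathbb E\sqrt Z\ge(\mathbb EZ)^{3/2}/(\mathbb EZ^2)^{1/2}$. Since $\mathbb EZ^2\le(\mathbb EZ)^2+\mathbb EZ$,
$$d^{-1}\,\mathbb E\sqrt{Z/n}\ge\{1+1/(nd^2)\}^{-1/2}. \tag{7}$$

Given a label model, put $\phi=\mathbb EP_\omega(0)$ and
$$m_u^+=\langle\mathbf 1_{D_u}P_\omega(\omega_u)\rangle,\qquad m_u^-=\langle\mathbf 1_{D_u}P_\omega(0)\rangle .$$
These are the accuracy gained and lost by answering $\omega_u$ instead of $0$. The functions $(\mathbf 1_{D_u}-d^2)/d$ are orthogonal under the law of $\omega$ and have norm at most one. Bessel's inequality, applied to $P_\omega(0)$, gives
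$$\sum_u(m_u^--d\phi)^2\le\mathbb EP_\omega(0)^2\le\phi . \tag{8}$$

#### A.4.2 Few classes: parts (a) and (b)

**Construction.** Fix an integer $L\ge1$ and $0<\zeta\le1/K$. Set
$$Q=\lceil8L/\zeta^2\rceil,\qquad d_s=Q^{-s},\qquad A=16K,\qquad n=Q^{2L+1}.$$
Take a forest with $n$ roots at level $L$. For $s<L$, each node at level $s+1$ has $A$ children at level $s$. Level $s$ has parameter $d_s$, and a nonzero answer is uniform on $\{1,\dots,K-1\}$.

A judge is a path $(u_1,\dots,u_h)$ with $0\le h\le L$, where $u_s$ is at level $s$ and $u_{s+1}$ is its parent. The judge answers $\omega_{u_s}$ on level $s\le h$ and $0$ on later levels. The empty path is judge $0$. Every judge disagrees with it on weight at most $\sum_sd_s\le1$.

Choose one full path to each root. These paths are disjoint. Uniform weights on them in Lemma 3.1(a), together with (7), show that we may take
$$G=L/\sqrt{1+1/Q}.$$
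We will prove that we may take
$$H=1+L\zeta+L\sqrt{2/K+3\zeta}+2\big(L/\sqrt K\big)^{1/2}. \tag{9}$$

**Step 1: Decomposing accuracy.** Fix $P$. Write $\phi_s$ for $\phi$ on level $s$, and put $\psi_s=(1-\phi_s)/(K-1)$. For nodes $u$ at level $s$, the vector-valued functions
$$d_s^{-1}\big(\mathbf 1\{\omega_u=y\}-d_s^2/(K-1)\big)_{y\ne0}$$
are independent, centered and of $L^2$ norm at most one. Bessel's inequality, applied to $(P_\omega(y))_{y\ne0}$, gives $\sum_u(m_u^+-d_s\psi_s)^2\le1$. Define
$$f_u=m_u^+-m_u^-,\qquad\bar f_s=d_s(\psi_s-\phi_s),\qquad e_u=f_u-\bar f_s .$$
Together with (8), this shows that $(e_u)$ has Euclidean norm at most $2$ on each level.

The advantage of a path over judge $0$ is $\sum_sf_{u_s}$. Let $F$ be its maximum over judges. Since $|f_u|\le d_s$ at level $s$, the levels after $s$ contribute at most
$$d_s/(Q-1)\le\zeta d_s/4 \tag{10}$$
in absolute value.

**Step 2: Consequences of a large tie.** Call a node *active* if it lies on a leader. Let $r$ be the largest level with at least $\zeta^2/d_r^2$ active nodes, with $r=0$ if there is none. This step and the next concern levels $1\le s<r$.

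Choose one leader through each active node at level $r$. These leaders use distinct nodes at every level up to $r$. By Cauchy–Schwarz, their average value of $e_u$ at any such level is at most
$$2d_r/\zeta\le\zeta d_s/(4L). \tag{11}$$

Each chosen leader is at least as accurate as its own first $s-1$ nodes, which also form a judge. By (10), it has $f_{u_s}\ge-\zeta d_s/4$. Averaging and using (11) gives $\phi_s-\psi_s\le\zeta/2$. Since $\phi_s+(K-1)\psi_s=1$, it follows that
$$\phi_s\le2/K,\qquad\phi_s+\psi_s\le2/K+\zeta . \tag{12}$$
Averaging the total advantage of the chosen leaders, and again using (10) and (11), gives
$$F\le\sum_{t\le s}\bar f_t+\zeta d_s/2 . \tag{13}$$

**Step 3: A bound for every node.** Let $u$ be any node at level $s<r$. For each $t<s$, average $e$ over the $A^{s-t}$ descendants of $u$ at level $t$. Let $\gamma_u$ be the sum of these averages. Distinct nodes at level $s$ have disjoint descendants, so on that level
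$$\|\gamma\|_2\le\sum_{t<s}2A^{-(s-t)/2}\le4/\sqrt A=1/\sqrt K .$$

The judges whose paths end at $u$ have average advantage $\sum_{t\le s}\bar f_t+e_u+\gamma_u$. This is at most $F$. By (13), $e_u\le|\gamma_u|+\zeta d_s/2$.

Put $z_u=|\gamma_u|+2|m_u^--d_s\phi_s|$. Using (8) and (12),
$$m_u^++m_u^-=\bar f_s+e_u+2m_u^-\le d_s(2/K+2\zeta)+z_u,\qquad\|z\|_2\le\sigma:=4/\sqrt K . \tag{14}$$

**Step 4: Classifying nodes.** A node at level $s<r$ is *exceptional* if $z_u>\zeta d_s$. That level has at most $8/(\zeta d_s)^2$ exceptional nodes.

A node at level $s<r$ is *rare* if it is a proper ancestor of an exceptional node. The number of these is at most
$$\sum_{t<s}8Q^{2t}/\zeta^2\le16Q^{2s-2}/\zeta^2\le\zeta^2/d_s^2 .$$
At a level $s>r$, call every active node rare. The same count holds by the definition of $r$. A path contains at most one exceptional node that is not rare.

**Step 5: Bounding the cost.** For a leader $c$, the coefficient $\tilde a^P_{0c}$ is the sum along its path of
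$$a_u=\mathbf 1_{D_u}\{P_\omega(\omega_u)+P_\omega(0)\},\qquad\langle a_u\rangle=m_u^++m_u^-\le d_s .$$
At a non-rare exceptional node, use (14) to split $a_u$ into two nonnegative multiples of itself. The *excess* piece has mass at most $z_u$, and the *ordinary* piece has mass at most $d_s(2/K+2\zeta)$. At every other non-rare node below level $r$, call all of $a_u$ ordinary. We bound four kinds of pieces by Lemma 3.1(d).

1. The pieces at level $r$ have cost at most $d_r^{-1}\cdot d_r=1$.
2. The pieces of rare nodes at level $s$ are supported on total weight at most $\zeta^2/d_s$. Their cost is at most $\zeta^2$.
3. The ordinary pieces at level $s$ each have mass at most $d_s(2/K+3\zeta)$. Their cost is at most $2/K+3\zeta$.
4. For the excess pieces at level $s$, take $\lambda=\sigma d_s+\sum_uz_u^2\mathbf 1_{D_u}/(\sigma d_s)$ on that level and zero elsewhere. Then $\langle\lambda\rangle\le2\sigma$, and $\lambda\ge2z_u$ on $D_u$. Their cost is at most $\sigma$.

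Each leader has at most one excess piece. By Lemma 3.1(c), the excess pieces of all levels form one family of cost at most $L\sigma$. Apply Lemma 3.1(b) to this family and to the separate families of each level in items 1–3. The result is (9).

**Conclusion.** Fix $K$ and $\zeta$, and let $L\to\infty$. Then
$$G/(H+2)\to\big(\zeta+\sqrt{2/K+3\zeta}\big)^{-1}.$$
Letting $\zeta\to0$ and applying Lemma A.1 and Theorem 6.2 proves (a).

For (b), use the construction with $L\ge2$, with $L^2$ classes and with $\zeta=L^{-2}$. Then $H\le6$ and $G^2\ge L^2/2$, so the ratio is at least $L^2/128$. The number of judges is
$$2+LnA^{L-1}\le\exp(C_0L\log L).$$
Choose the largest $L$ with $L^2\le K$ and $\exp(C_0L\log L)\le M$, and use monotonicity of $\Gamma$. If there is no such $L\ge2$, the bound $\Gamma\ge1$ suffices.

#### A.4.3 Many classes: part (c)

**Construction.** Let $n=4^L$, with judges and classes indexed by $0,\dots,n$. Level $s=1,\dots,L$ has parameter $2^{-s}$ and one node for each judge $c\ge1$. There, judge $c$ answers $c$ with probability $4^{-s}$ and $0$ otherwise. Judge $0$ always answers $0$. By (7) and Lemma 3.1(a), we may take $G=L/\sqrt2$.

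Let $D_c$ now denote the disagreement set of judges $c$ and $0$ over all levels, so that $p(D_c)\le1$. For any set $S$ of $k$ judges,
$$p\Big(\bigcup_{c\in S}D_c\Big)\le\sum_s\min\{2^s,k2^{-s}\}\le4\sqrt k . \tag{15}$$

**Consequences of a tie.** Fix $P$, and let $T$ be the set of leaders other than $0$. We may assume $t=|T|\ge1$, since otherwise the cost is zero. Let $m_c^\pm$ be the gain and loss of judge $c$, summed over levels. For $c\in T$, the difference $m_c^+-m_c^-$ has a common value $F\ge0$.

For nonempty $S\subseteq T$, let $\bar m_{S,s}$ be the average loss of its members on level $s$, and put $\bar m_S=\sum_s\bar m_{S,s}$. The nonzero answers of different judges are distinct. Hence (15) gives $\sum_{c\in T}m_c^+\le4\sqrt t$, that is,
$$F+\bar m_T\le4/\sqrt t . \tag{16}$$
By (8) and Cauchy–Schwarz,
$$|\bar m_{S,s}-2^{-s}\phi_s|\le\sqrt{\phi_s/|S|}. \tag{17}$$
Taking $S=T$ in (17) and using (16) gives $\phi_s\le5\cdot2^s/\sqrt t$.

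**Decay of the informative mass.** Let $|S|=k$ and $\rho=k^{1/3}t^{1/6}\le\sqrt t$. Applying (17) to both $S$ and $T$ gives
$$\bar m_{S,s}\le\bar m_{T,s}+2\sqrt{\phi_s/k}\le\bar m_{T,s}+2\sqrt5\,2^{s/2}\rho^{-3/2}.$$
Use this bound when $2^s\le\rho$, and use $\bar m_{S,s}\le2^{-s}$ otherwise. Summing the two geometric series gives $\bar m_S\le\bar m_T+18/\rho$.

For $c\in T$ we have $\langle\tilde a^P_{0c}\rangle=F+2m_c^-$. By (16), the average of these masses over $S$ is at most $8/\sqrt t+36/\rho\le44/\rho$. Thus the $k$th largest mass is at most $44k^{-1/3}t^{-1/6}$.

**Bounding the cost.** For each power of two $k\le t$, group the leaders whose masses have ranks $k,\dots,2k-1$. By (15) and Lemma 3.1(d), this group has cost at most $176(k/t)^{1/6}$. Lemma 3.1(c) bounds the total by
$$176/(1-2^{-1/6})<41^2 .$$
We may therefore take $H=41$. Lemma A.1 gives $\Gamma(4^L+1,4^L+2)\ge L^2/(2\cdot43^2)$. Monotonicity and $\Gamma\ge1$ prove the lower bound in (c). Theorem 6.2 gives the upper bound. ∎

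### A.5 Proof of Proposition 5.1

**Absolute error.** Here $\bar a_{jk}(x)=(g_{xj}-g_{xk})^2$. Let every $P_x$ be uniform on $\{0,1\}$. All judges have accuracy $1/2$, and $v^P_{jk}=\tilde a^P_{jk}=\bar a_{jk}$. Thus $C_{\rm imp}=C_{\rm con}$. For every sequential procedure, (6) applies to some pair with $V\ge C_{\rm con}$. Appendix A.2.1 gives the matching one-stage bound.

**Squared error.** Write $M=2n+1$. Take a core of total weight one, divided equally among types $\omega\in\{-1,1\}^n$. Add $n$ private types of weight $1/8$ each.

On the core, judge $0$ answers $1/2$, while judges $c$ and $c'$ both answer $(1+\omega_c)/2$, for $c=1,\dots,n$. On the private types, every answer is $0$, except that judge $c$ answers $1$ on the $c$th.

Fix $P$, and let $\beta_c=\mathbb E[\omega_c(Y-\frac12)]$ on the core. Bessel's inequality gives $\sum_c\beta_c^2\le1/4$. On the core, the loss of $c$ or $c'$ exceeds that of judge $0$ by $1/4-\beta_c$. Either can therefore lead only if $\beta_c\ge1/8$, which holds for at most 16 indices.

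The leaders thus agree outside a set of weight at most $3$, and any two disagree on weight at most $5/4$. Lemma 3.1(d) gives $C_{\rm imp}\le4$.

For every design $q$, some private type $c$ is drawn with probability at most $1/n$. Its indicator has $\langle\mathbf 1_c/q\rangle\ge n/64$. Since $\bar a_{0c}\ge\mathbf 1_c$, we get $C_{\rm con}\ge n/64$.

Finally, choose this $c$ for the design of any one-stage procedure. Let the label be uniform on $\{0,1\}$ on private type $c$, and equal to the answer of judge $c$ elsewhere. Then $c$ and $c'$ both lead, and $v^P_{cc'}=\mathbf 1_c$. In particular, $C_{\rm imp}>0$, and (6) applies for small $\Delta$ with $V\ge nC_{\rm imp}/256$. Comparing this with the two-stage bound of Appendix A.2.1 completes the proof. ∎
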